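# Prediction with noisy expert advice: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhatt and Kostina characterized the regret of prediction with noisy expert advice through a general achievability theorem and a general converse. This paper proves both by short elementary arguments. For achievability, the loss estimates are clipped and the log-weight of one expert is telescoped. For the converse, the Cauchy–Schwarz inequality is applied once to a likelihood ratio, and neither Fano's inequality nor mutual information is needed. The original constants are retained, the remainder term in the upper bound is reduced, and the rates for the canonical channels follow.

## 1 Introduction

Prediction with expert advice asks a decision-maker to do nearly as well as the best of $m\ge2$ experts over $n$ rounds [Cesa-Bianchi and Lugosi, 2006]. In the noisy version studied in [Bhatt and Kostina, 2024], hereafter [BK], the losses are seen only through a channel. A sequence $\ell^n=(\ell_1,\dots,\ell_n)$ of vectors in $[0,1]^m$ is fixed in advance, and round $t$ proceeds as follows.

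- The decision-maker chooses a distribution $p_t=p_t(c^{t-1})$ on $[m]$ and is charged $\langle p_t,\ell_t\rangle$.
- The channel $P_{c|\ell}$ receives $\ell_t$ and shows the decision-maker an output $c_t$.

Performance is measured on the true losses:

$$
\mathrm{Reg}(p,P_{c|\ell},\ell^n):=\sum_{t=1}^n\mathsf E\langle p_t,\ell_t\rangle-\min_{j\in[m]}\sum_{t=1}^n\ell_{tj}. \tag{1}
$$

The minmax regret is $\mathrm{Reg}(P_{c|\ell}):=\inf_p\sup_{\ell^n}\mathrm{Reg}(p,P_{c|\ell},\ell^n)$, and it never exceeds $n$. Since (1) is linear in $p_t$, any private randomness in a strategy can be averaged out.

The channel is *memoryless* if, for fixed $\ell^n$, the outputs $c_t\sim P_{c|\ell}(\cdot\mid\ell_t)$ are independent. It is also *component-wise independent* if each $\ell_{tj}$ passes independently through one scalar channel $\mathsf P$. Logarithms are natural, and $a/0:=\infty$ for $a>0$.

### 1.1 Main results

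The main result of [BK] consists of two general bounds.

Their Theorem 1 concerns exponential weights with learning rate $\alpha>0$, run on unbiased estimates $\widehat\ell_t$ formed from a memoryless channel. With $M:=\max_{t,j}\mathsf E[(\widehat\ell_{tj}-\ell_{tj})^2]$ and $\mathcal E:=\{\exists\, t,j:-\alpha\widehat\ell_{tj}\ge1\}$, it states that

$$
\mathrm{Reg}(\widehat p^{\,\mathrm{EW}},P_{c|\ell},\ell^n)\le\frac{\log m}{\alpha}+\alpha n(1+M)+2mn\sqrt{(1+M)\,\mathbb P(\mathcal E)}. \tag{2}
$$

Their Theorem 2 concerns memoryless, component-wise independent channels with strong data processing constant $\eta$ (Definition 2 below). It states that, for every strategy $p$,

$$
\sup_{\ell^n}\mathrm{Reg}(p,P_{c|\ell},\ell^n)\ge\sqrt{\frac{n\log(m/4)}{16\,\eta}}. \tag{3}
$$

This has content for $m>4$. Because regret is at most $n$, it also requires a long enough horizon, and the proof in [BK] assumes $n\ge4\log(m/4)/\eta$.

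We prove (2), for the same strategy, with the last term reduced to $n\mathbb P(\mathcal E)$. We prove (3), with the same constant, for all $n\ge\log(m/4)/\eta$, and give a bound of $n/4$ for shorter horizons. One function of the scalar channel serves both the converse and the applications.

**Definition 1.** Let $P_0,P_1$ be the output laws of $\mathsf P$ on inputs $0,1$, and let $Q:=(P_0+P_1)/2$. The *score* is $s:=dP_1/dQ-1$, and $\kappa:=\mathsf E_Q[s^2]$.

Since $P_1\le2Q$ and $P_0=2Q-P_1$,

$$
P_1=(1+s)Q,\qquad P_0=(1-s)Q,\qquad |s|\le1,\qquad \mathsf E_Q[s]=0. \tag{4}
$$

The number $\kappa\in[0,1]$ is the Le Cam divergence between $P_0$ and $P_1$.

Write $R(a):=\min\{n,\sqrt{a\,n\log m}\}$. Specializing the two theorems gives the following rates, with absolute constants, for all $n\ge1$ and $m\ge2$.

| Channel | Minmax regret |
|---|---|
| Any scalar channel, losses in $\{0,1\}$ | $\Theta(R(1/\kappa))$ |
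| Binary symmetric, flip probability $\theta$ | $\Theta(R((1-2\theta)^{-2}))$ |
| Binary erasure, erasure probability $\mathsf e$ | $\Theta(R((1-\mathsf e)^{-1}))$ |
| Additive Gaussian, variance $\sigma^2$ | $\Theta(R(1+\sigma^2))$ |
| Additive uniform on $[-\sigma,\sigma]$ | $\Theta(R(1+\sigma))$ |
| Additive symmetric log-concave, variance $\sigma^2$ | $\Omega(R(1+\sigma))$ and $O(R(1+\sigma^2))$ |
| Quantization to 1 bit per expert | $\Theta(R(1))$ |

The last six rows are the characterization (4)–(9) of [BK], with the factor $n$ restored in their (5). The first row is a by-product.

### 1.2 Related work

Unbiased loss estimates for noisy individual sequences go back to [Weissman and Merhav, 2001]. The tight rate for the binary symmetric channel appears in [Resler and Mansour, 2019]. Additive noise is treated further in [Bhatt and Kostina, 2025], and [Wu et al., 2023] study noisy online classification in terms of Hellinger separation.

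Truncation is an established way to handle losses with only finite moments. It gives adaptive experts algorithms in [Moulin et al., 2025] and [Shibukawa and Ito, 2026], and those results already imply the order of our bound (6). Our proof uses the usual exponential weights potential, together with a two-sided quadratic bound in the spirit of [Catoni, 2012]. The point here is that a suitable clipping costs nothing in the constants of (2), and that a one-line comparison then covers the unclipped strategy.

Planting one good expert and comparing with a symmetric reference law goes back to [Auer et al., 1995]. For experts, [Gerchinovitz et al., 2020], [Mourtada and Gaïffas, 2019] and [Shibukawa and Ito, 2026] finish this argument with a form of Fano's inequality. Our Cauchy–Schwarz step is a bare form of the $\chi^2$ testing bounds in [Guntuboyina, 2011] and [Gerchinovitz et al., 2020, Section 4]. The inequality $\kappa\le\eta$ is a case of the classical comparison between $\chi^2$ and Kullback–Leibler contraction [Ahlswede and Gács, 1976]. What we add is that the required second moment has a closed form in $\kappa$, which yields exactly the constant in (3).

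These references are given for credit. None of them is used in the proofs.

### 1.3 Organization

Section 2 treats achievability and Section 3 the converse. Each states a theorem, applies it to the channels above, and then proves it. Section 4 compares the arguments with the original ones. Appendix A contains a density bound used only for log-concave noise.

## 2 Achievability

Given estimates $\widehat\ell_t$ and $\alpha>0$, put $u_{tj}:=-\alpha\widehat\ell_{tj}$ and $v_{tj}:=\min\{u_{tj},1\}$. Exponential weights and its clipped version are

$$
\widehat p^{\,\mathrm{EW}}_{tj}\propto\exp\Big(\sum_{i<t}u_{ij}\Big),\qquad q_{tj}\propto\exp\Big(\sum_{i<t}v_{ij}\Big). \tag{5}
$$

**Theorem 1.** *Let the channel be memoryless, and let $\widehat\ell_t$ be an estimate formed from $c_t$, with $\mathsf E[\widehat\ell_{tj}]=\ell_{tj}$ and $\mathsf E[\widehat\ell_{tj}^{\,2}]\le V$ for all $t,j$. For every $\alpha>0$,*

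$$
\mathrm{Reg}(q,P_{c|\ell},\ell^n)\le\frac{\log m}{\alpha}+\alpha nV, \tag{6}
$$

$$
\mathrm{Reg}(\widehat p^{\,\mathrm{EW}},P_{c|\ell},\ell^n)\le\frac{\log m}{\alpha}+\alpha nV+n\,\mathbb P(\mathcal E). \tag{7}
$$

Unbiasedness gives $\mathsf E[\widehat\ell_{tj}^{\,2}]\le1+M$, and $n\mathbb P(\mathcal E)\le2mn\sqrt{(1+M)\mathbb P(\mathcal E)}$. Hence (7) implies (2). The noise need not be independent across experts.

### 2.1 Application of Theorem 1 to canonical channel models

Suppose one value of $V$ works for all admissible losses. Taking $\alpha=\sqrt{\log m/(nV)}$ in (6), and recalling that regret is at most $n$, gives

$$
\mathrm{Reg}(P_{c|\ell})\le2R(V). \tag{8}
$$

So each channel needs only an estimator and its second moment. We drop the indices $t,j$.

#### 2.1.1 Binary-input channels

If $\kappa=0$, then $R(1/\kappa)=n$ and there is nothing to prove. Otherwise take

$$
\widehat\ell:=\frac12+\frac{s(c)}{2\kappa}.
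$$

For $\ell\in\{0,1\}$, (4) gives $\mathsf E[s(c)]=(2\ell-1)\kappa$ and $\mathsf E[s(c)^2]\le2\kappa$. Thus $\widehat\ell$ is unbiased, and

$$
\mathsf E[\widehat\ell^{\,2}]=\mathsf E\big[(\widehat\ell-\tfrac12)^2\big]+\ell-\tfrac14\le\frac1{2\kappa}+\frac34\le\frac5{4\kappa}.
$$

For the binary symmetric channel, $s=\pm(1-2\theta)$, so $\kappa=(1-2\theta)^2$. For the erasure channel, $s=0$ on an erasure and $s=\pm1$ otherwise, so $\kappa=1-\mathsf e$.

#### 2.1.2 Additive noise channels

Let $c=\ell+Z$, where $Z$ has mean zero and variance $\sigma^2$. Then $\widehat\ell=c$ gives $V=1+\sigma^2$. This covers Gaussian and symmetric log-concave noise, and no tail estimate is needed.

Now let $Z$ be uniform on $[-\sigma,\sigma]$. For $\sigma<1/2$, the estimate $\widehat\ell=c$ has second moment at most $1+\sigma^2/3\le1+\sigma$. For $\sigma\ge1/2$, use the estimator of [BK],

$$
\widehat\ell:=\tfrac12+\sigma\big(\mathbb 1\{c>\sigma\}-\mathbb 1\{c<1-\sigma\}\big).
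$$

The two events are disjoint, with probabilities $\ell/(2\sigma)$ and $(1-\ell)/(2\sigma)$. Therefore $\mathsf E[\widehat\ell]=\ell$ and $\mathsf E[\widehat\ell^{\,2}]=\sigma/2+\ell-1/4$. In both cases $V=1+\sigma$ works.

#### 2.1.3 1-bit/expert quantization

As in [BK], transmit independent bits $\widehat\ell\sim\mathrm{Bern}(\ell)$. This is a memoryless channel, and $V=1$ works.

### 2.2 Proof of Theorem 1

For every real $u$, the number $v=\min\{u,1\}$ satisfies

$$
v\ge u-\tfrac14u^2,\qquad e^{v}\le1+u+\tfrac34u^2. \tag{9}
$$

The first inequality is trivial for $u\le1$, and reads $(1-u/2)^2\ge0$ for $u>1$. The second follows from $e^u\le1+u+u^2/2$ for $u\le0$, and from $e^u-1-u\le(e-2)u^2$ for $0\le u\le1$. Beyond $u=1$, its left side is constant and its right side increases.

Let $j$ be a best expert for $\ell^n$. By (5), (9) and $\log x\le x-1$,

$$
\log\frac{q_{t+1,j}}{q_{tj}}=v_{tj}-\log\sum_k q_{tk}e^{v_{tk}}
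\ \ge\ u_{tj}-\tfrac14u_{tj}^2-\sum_kq_{tk}\big(u_{tk}+\tfrac34u_{tk}^2\big).
$$

Summed over $t\le n$, the left side equals $\log(m\,q_{n+1,j})\le\log m$. Now take expectations on the right. Since $q_t$ is independent of $u_t$, with $\mathsf E[u_{tk}]=-\alpha\ell_{tk}$ and $\mathsf E[u_{tk}^2]\le\alpha^2V$,

$$
\log m\ \ge\ \alpha\sum_{t=1}^n\big(\mathsf E\langle q_t,\ell_t\rangle-\ell_{tj}\big)-n\big(\tfrac14+\tfrac34\big)\alpha^2V.
$$

This is (6).

Outside $\mathcal E$ nothing is clipped, so $\widehat p^{\,\mathrm{EW}}$ and $q$ play identically. On $\mathcal E$, their true cumulative losses differ by at most $n$. This gives (7). ∎

## 3 Converse

The bound (3) is expressed through the following quantity, in which $D$ is Kullback–Leibler divergence and $\pi\mathsf P$ is the output law on input law $\pi$.

**Definition 2.** The strong data processing constant of $\mathsf P$ on binary inputs is

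$$
\eta:=\sup\frac{D(\pi\mathsf P\,\|\,\pi'\mathsf P)}{D(\pi\,\|\,\pi')},
$$

where the supremum is over laws $\pi,\pi'$ on $\{0,1\}$ with $0<D(\pi\|\pi')<\infty$.

**Theorem 2.** *Let the channel be memoryless and component-wise independent. For every strategy $p$ and every $\delta\in[0,1]$,*

$$
\sup_{\ell^n}\mathrm{Reg}(p,P_{c|\ell},\ell^n)\ge\frac{n\delta}2\left(1-\sqrt{\frac{(1+\kappa\delta^2)^n}{m}}\right), \tag{10}
$$

*even when the supremum is restricted to binary losses. Consequently,*

$$
\sup_{\ell^n}\mathrm{Reg}(p,P_{c|\ell},\ell^n)\ge\min\left\{\frac n4,\ \sqrt{\frac{n\log(m/4)}{16\,\eta}}\right\}\qquad(m>4), \tag{11}
$$

$$
\sup_{\ell^n}\mathrm{Reg}(p,P_{c|\ell},\ell^n)\ge\tfrac1{20}R(1/\kappa)\qquad(m\ge2). \tag{12}
$$

For $n\ge\log(m/4)/\eta$, the minimum in (11) is its second term, so (11) is exactly (3).

### 3.1 Application of Theorem 2 to canonical channel models

By (12), it suffices to bound $\kappa$ from above.

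#### 3.1.1 Binary-input channels

Here (12) matches Section 2.1.1 directly. This proves the first three rows of the table.

#### 3.1.2 Additive noise channels

**Gaussian noise.** The score is $s(c)=\tanh\frac{c-1/2}{2\sigma^2}$, and $\mathsf E_Q[(c-\frac12)^2]=\sigma^2+\frac14$. Since $|\tanh x|\le|x|$, for $\sigma\ge1$ we have

$$
\kappa\le\frac{\sigma^2+1/4}{4\sigma^4}\le\frac1{\sigma^2}.
$$

Together with $\kappa\le1$, this gives $\kappa\le2/(1+\sigma^2)$ for all $\sigma$.

**Uniform and symmetric log-concave noise.** The noise density $f$ is even and nonincreasing on $[0,\infty)$. Hence $f(z)-f(z-1)$ is nonnegative for $z\le1/2$ and nonpositive for $z\ge1/2$, and

$$
\kappa\le\mathsf E_Q|s|=\frac12\int|f(z)-f(z-1)|\,dz=\int_{-1/2}^{1/2}f(z)\,dz\le f(0).
$$

Uniform noise on $[-\sigma,\sigma]$ has $f(0)=1/(2\sigma)$. Symmetric log-concave noise of variance $\sigma^2$ has $f(0)\le1/\sigma$, by Appendix A. In both cases $\kappa\le\min\{1,1/\sigma\}\le2/(1+\sigma)$.

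#### 3.1.3 1-bit/expert quantization

Take any causal encoder, possibly adaptive or randomized, and any decision rule. The map $\ell^{t-1}\mapsto\mathsf E[p_t(c^{t-1})]$ is a strategy for noiseless feedback with the same regret. The noiseless channel has $\kappa=1$, so (12) gives the lower bound $R(1)/20$.

### 3.2 Proof of Theorem 2

Let $\mathsf E_0$ denote expectation when all losses are independent fair bits, so that the outputs $c_{tk}$ are i.i.d. with law $Q$. The average weights $w_k:=\frac1n\sum_tp_{tk}$ are functions of $c^n$, lie in $[0,1]$, and sum to one. Some expert $j$ therefore has

$$
\mathsf E_0[w_j^2]\le\mathsf E_0[w_j]\le1/m.
$$

Let $\mathsf E_\delta$ denote expectation when the losses of this expert are instead i.i.d. $\mathrm{Bern}(\frac{1-\delta}2)$. By (4), its outputs then have law $(1-\delta s)Q$, while the other outputs are unaffected. The likelihood ratio of $c^n$ and its second moment are

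$$
\Lambda=\prod_{t=1}^n\big(1-\delta s(c_{tj})\big),\qquad \mathsf E_0[\Lambda^2]=(1+\kappa\delta^2)^n.
$$

By the Cauchy–Schwarz inequality,

$$
\mathsf E_\delta[w_j]=\mathsf E_0[\Lambda w_j]\le\sqrt{(1+\kappa\delta^2)^n/m}.
$$

Every other expert has mean loss $\delta/2$ higher than expert $j$, and $p_t$ is independent of $\ell_t$. Thus

$$
\sup_{\ell^n}\mathrm{Reg}(p,P_{c|\ell},\ell^n)\ge\sum_{t=1}^n\mathsf E_\delta\big[\langle p_t,\ell_t\rangle-\ell_{tj}\big]=\frac{n\delta}2\big(1-\mathsf E_\delta[w_j]\big),
$$

which proves (10).

To obtain (11), we first check that $\kappa\le\eta$. In Definition 2, take $\pi=\mathrm{Bern}(\frac{1-x}2)$ and $\pi'=\mathrm{Bern}(\frac12)$. By (4) and the expansion $(1+y)\log(1+y)=y+y^2/2+O(|y|^3)$,

$$
\eta\ge\frac{\mathsf E_Q[(1-xs)\log(1-xs)]}{D(\pi\|\pi')}=\frac{\kappa x^2/2+O(x^3)}{x^2/2+O(x^3)}\longrightarrow\kappa\qquad(x\downarrow0).
$$

Now choose $\delta^2=\min\{1,\log(m/4)/(n\eta)\}$. Then $(1+\kappa\delta^2)^n\le e^{n\eta\delta^2}\le m/4$, so the right side of (10) is at least $n\delta/4$. This is (11).

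For (12), choose $\delta^2=\min\{1,\log m/(2n\kappa)\}$. The bracket in (10) is then at least $1-m^{-1/4}>0.15$, and $n\delta\ge R(1/\kappa)/\sqrt2$. Since $0.15/(2\sqrt2)>1/20$, (12) follows. ∎

**Remark 1 (The constant).** Step (63) of [BK] bounds the binary divergence $d(\frac12-x\,\|\,\frac12)$ by $x^2$, whereas Pinsker's inequality shows that it is at least $2x^2$. This affects only the constant in their derivation. The proof above confirms the constant as they stated it.

## 4 Discussion

The original proof of (2) passes to the regret on the estimated losses, which can be unbounded. It then splits that regret into three terms and controls two of them by Hölder and Cauchy–Schwarz estimates. In Section 2.2, the bad event is charged only against the true losses, which are bounded, so those terms never arise. The clipped strategy also removes the tail calculations from the applications.

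The original proof of (3) uses Fano's inequality, data processing, single-letterization of mutual information, convexity of divergence and contraction. Section 3.2 replaces this chain by the identity $\mathsf E_0[\Lambda^2]=(1+\kappa\delta^2)^n$ and one Cauchy–Schwarz step. Kullback–Leibler divergence enters only to restate the result in terms of $\eta$. The applications do not use it at all.

Finally, [BK] ask which quantity governs the regret of an arbitrary memoryless channel. For binary losses and component-wise independent noise the answer is $\kappa$, because the score supplies both the estimator and the likelihood ratio. We do not settle the question for general losses in $[0,1]$.

## A The density bound for log-concave noise

Let $Z$ have a symmetric log-concave density $f$ and variance $\sigma^2$. The bound $f(0)\le1/\sigma$ is known, with a better constant (see [Marsiglietti and Kostina, 2018]). We include a short proof.

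For $y,z\ge0$, concavity of $\log f$ gives $f(0)f(y+z)\le f(y)f(z)$. Multiply by $z$ and integrate over $y,z\ge0$. The left side becomes

$$
f(0)\int_0^\infty\frac{x^2}2f(x)\,dx=\frac{f(0)\sigma^2}4.
$$

The right side becomes $\frac12\cdot\frac12\mathsf E|Z|\le\sigma/4$. Hence $f(0)\le1/\sigma$. ∎
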